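\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[sort,numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\DeclareMathOperator{\ld}{ld}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\algo}{\mathcal{L}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Effective Parallelisation by One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kamp, Boley, Missura, and G\"artner that the Radon machine matches the guarantee of a sequential convex learner in polylogarithmic time on quasi-polynomially many processing units. The proof consists of one union bound and one inequality for the sample size. It yields explicit parameters, under which the amount of data per processing unit does not depend on the desired confidence. It also repairs the original argument, which relies on a confidence bound that we show to be false. The bound used in its place goes back to work on centre points, and we show that its constant is optimal.
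\end{abstract}

\section{Introduction}

This paper gives a two-step proof of the main theorem of Kamp et al.~\cite[Theorem~4]{kamp2017}. The theorem concerns the \emph{Radon machine} (Algorithm~\ref{alg}), which trains a learning algorithm on many small blocks of data and merges the resulting hypotheses along a tree. It states that the machine is as reliable as a sequential run on $M$ examples, yet takes time polylogarithmic in $M$.

We work in the setting of~\cite{kamp2017}. Examples $(x,y)$ are drawn iid from an unknown distribution. The \emph{hypothesis space} $\F\subseteq\R^d$ is convex, and by passing to its affine hull we may take it to have dimension $d$. The loss $\ell(f,x,y)$ is convex in $f$, and hence so is the \emph{regret}
\[
\Q(f)=\E\,\ell(f,x,y)-\inf_{g\in\F}\E\,\ell(g,x,y)\enspace .
\]
Given $\eps$, we call $f$ \emph{bad} if $\Q(f)>\eps$ and \emph{good} otherwise. An algorithm achieves an \emph{$(\eps,\delta)$-guarantee} if its output is bad with probability at most $\delta$.

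The base learner $\algo$ minimises the total loss on its data plus a convex regulariser. We use only two of its properties. It is \emph{consistent}: any $n\geq N_0(\eps,\delta)$ examples suffice for an $(\eps,\delta)$-guarantee. It is \emph{efficient}: it processes $n$ examples in time $\bigo(n^\kappa)$, and
\begin{equation}\label{eq:N0}
N_0(\eps,\delta)=\Bigl(\alpha_\eps+\beta_\eps\ld\frac1\delta\Bigr)^k\enspace ,
\end{equation}
where $\alpha_\eps,\beta_\eps\geq0$, $k,\kappa\in\N$, and $\ld=\log_2$. These are the assumptions of~\cite[Section~3 and Appendix~A.1]{kamp2017}. We also keep the conventions used there: arithmetic has unit cost, every processing unit has access to its block, and $\alpha_\eps,\beta_\eps,k,\kappa$ count as constants in asymptotic statements. Our bounds nevertheless display the dependence on $\alpha_\eps$ and $\beta_\eps$.

\begin{algorithm}[b]
\caption{Radon Machine~\cite{kamp2017}}\label{alg}
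\begin{algorithmic}[1]
\REQUIRE base learner $\algo$, Radon number $r$, height $h\geq0$, and $r^h$ independent blocks of $n$ examples
\STATE \textbf{assign} the blocks to the leaves of the complete $r$-ary tree of height $h$
\STATE \textbf{label} each leaf, in parallel, with the output of $\algo$ on its block
\FOR{$j=1,\dots,h$}
\STATE \textbf{label} each node at height $j$, in parallel, with a Radon point of its children's labels
\ENDFOR
\STATE \textbf{return} the label of the root
\end{algorithmic}
\end{algorithm}

The first step of the proof is that a bad output forces a binary subtree with $2^h$ bad leaves. Counting these subtrees bounds the failure probability by $(r^2\delta)^{2^h}$, where $\delta$ is the failure probability of a leaf (Section~\ref{sec:trees}). This idea comes from the study of centre points by Clarkson et al.~\cite{clarkson1996}. The second step is that, for a target failure probability $\Delta$, a leaf then has to pay for only a $2^{-h}$ share of the term $\beta_\eps\ld(1/\Delta)$ in Equation~\ref{eq:N0}. That term is at most $M^{1/k}$, so a logarithmic height makes the share constant (Section~\ref{sec:runtime}). The complete proof is in Section~\ref{sec:proof}. The appendix contains two examples that mark the limits of the result, and the proof does not depend on them.

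\section{From Bad Radon Points to Binary Subtrees}\label{sec:trees}

Since different blocks may yield the same hypothesis, we define Radon points for tuples.

\begin{defin}
A \emph{Radon point} of $(f_1,\dots,f_r)$ is a point that lies in the convex hulls of both $\{f_i: i\in I\}$ and $\{f_j:j\in J\}$, for two disjoint index sets $I,J$. The \emph{Radon number} of $\F$ is the least $r$ for which every $r$-tuple in $\F$ has a Radon point.
\end{defin}

In dimension $d$ the Radon number is $r=d+2$~\cite{radon1921}. Indeed, affinely independent points have no Radon point, whereas the $d+1$ equations
\begin{equation}\label{eq:system}
\sum_{i=1}^{d+2}\lambda_if_i=0\enspace ,\qquad \sum_{i=1}^{d+2}\lambda_i=0
\end{equation}
always have a non-zero solution. If we scale it so that its positive entries sum to one, then $\sum_{\lambda_i>0}\lambda_if_i=\sum_{\lambda_j<0}(-\lambda_j)f_j$ is a Radon point. Gaussian elimination finds it in time $\bigo(r^3)$.

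The following bound on the output of the machine holds however the Radon points are chosen.

\begin{prop}\label{prop:union}
If the leaf labels in Algorithm~\ref{alg} are independent and each is bad with probability at most $\delta$, then the output is bad with probability at most
\[
\binom r2^{2^h-1}\delta^{2^h}\ \leq\ \bigl(r^2\delta\bigr)^{2^h}\enspace .
\]
\end{prop}

The factor in front of $\delta^{2^h}$ is the number of binary subtrees that reach from the root to the leaves. We prove the proposition in Section~\ref{sec:proof}.

\section{Block Size and Runtime Complexity}\label{sec:runtime}

We now compare the machine with a sequential run of $\algo$ that achieves an $(\eps,\Delta)$-guarantee. The last sentence of the next theorem is Theorem~4 of~\cite{kamp2017}.

\begin{thm}\label{thm:main}
Let $\algo$ be consistent and efficient on a hypothesis space with Radon number $r$. Let $\eps>0$, $\Delta\in(0,1]$, and $M\geq\max\{2,N_0(\eps,\Delta)\}$. With
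\[
h=\Bigl\lfloor\frac{\ld M}{k}\Bigr\rfloor
\qquad\text{and}\qquad
n=\Bigl\lceil\bigl(\alpha_\eps+2\beta_\eps\ld r+2\bigr)^k\Bigr\rceil\enspace ,
\]
the Radon machine achieves an $(\eps,\Delta)$-guarantee in time $\bigo(n^\kappa+r^3\ld M)$ on at most $M^{(\ld r)/k}$ processing units, each of which reads $n$ examples. In particular, if $r$ is at most polylogarithmic in $M$, then the runtime is polylogarithmic in $M$, and the numbers of processing units and of examples are quasi-polynomial in $M$.
\end{thm}

The proof is in Section~\ref{sec:proof}. Kamp et al.\ state the runtime $\bigo(\ld^\kappa M+\ld^{k\kappa}r+r^3\ld M)$ on $\bigo(M^{\ld r})$ processing units. Since $n^\kappa\in\bigo(\ld^{k\kappa}r)$, Theorem~\ref{thm:main} gives these bounds without the term $\ld^\kappa M$.

\section{Discussion and Future Work}\label{sec:discussion}

Both proofs analyse the same algorithm. \textbf{What has become simpler?}
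The confidence bound in~\cite{kamp2017} passes through two propositions on quasi-convex functions and a one-level estimate, which is then iterated over the distributions of the successive levels. Here, probability enters only at the leaves. The larger saving is in the runtime analysis. The original solves for $\delta$ in terms of $n$, substitutes the result into $M$, solves back for $n$, and inserts the height $\lceil(\ld M-\ld\ld M)/k\rceil$. A further calculation determines how large $M$ must be for the leaves to be reliable enough. Equation~\ref{eq:key} below replaces all of this, and it holds for every $M\geq2$. It also covers the original height, if the summand $2$ in $n$ is replaced by $(\ld M)^{1/k}$.

Theorem~3 of~\cite{kamp2017} claims the failure probability $(r\delta)^{2^h}$, and the runtime analysis there accordingly asks only for $\delta\leq1/(2r)$. \textbf{Is our factor $r^2$ a loss?}
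It is not, because that claim is false. It is derived by iterating $p\mapsto(rp)^2$, but two iterations already give $r^6\delta^4$ instead of $r^4\delta^4$. No other derivation can succeed, as the next result shows.

\begin{prop}\label{prop:sharp}
Let $d\geq2$, $\F=\R^{d-1}\times[0,1]$, and $\eps=0$, and let $\Q(f)$ be the last coordinate of $f$. Let Radon points be chosen by any measurable rule that commutes with translations. For every $\delta\in(0,1)$ there are iid leaf labels such that the probability $p_j$ of a bad label at height $j$ satisfies
\[
p_0=\delta\enspace ,\qquad p_{j+1}=1-(1-p_j)^r-rp_j(1-p_j)^{r-1}\enspace .
\]
\end{prop}

The proof is in Appendix~\ref{app:sharp}. Gauss--Jordan elimination provides such a rule, because translations do not change the solution space of Equation~\ref{eq:system}. For $r=50$ and $\delta=1/(2r)$ we obtain $p_2>0.94$, where the claimed bound is $1/16$. By continuity of probability, the violation persists for small $\eps>0$. Moreover, for fixed $r$ and $\delta\to0$ we have $p_{j+1}\sim\binom r2p_j^2$, and therefore $p_h\sim\binom r2^{2^h-1}\delta^{2^h}$. The constant in Proposition~\ref{prop:union} is thus optimal for all $r\geq4$ and all $h$.

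Like the original analysis, we treat $\alpha_\eps$ and $\beta_\eps$ as constants. \textbf{What if they grow with $M$?}
The explicit bound in Theorem~\ref{thm:main} remains polylogarithmic as long as $\alpha_\eps$ and $\beta_\eps$ are polylogarithmic in $M$. Some such condition is necessary, since Radon points cannot remove a bias that all leaves share. In other words, the theorem of~\cite{kamp2017} cannot be read as holding uniformly in $\eps$. We prove this in Appendix~\ref{app:bias}, in the following form.

\begin{prop}\label{prop:bias}
There are a consistent and efficient regularised risk minimiser with $r=3$ and a data distribution such that, as $\eps\to0$, a Radon machine of any height needs blocks of size at least of order $\sqrt{N_0(\eps,1/2)}$ to achieve an $(\eps,1/2)$-guarantee.
\end{prop}

Equation~\ref{eq:N0} prescribes a particular polynomial. \textbf{Do other polynomial sample complexities work?}
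They do. Fix $\eps$ and suppose that $N_0$ is a polynomial of degree $k\geq1$ in $t=\ld(1/\delta)$, positive for $t\geq0$. It then lies between two positive multiples of $(1+t)^k$. The larger multiple is a valid sample complexity of the form of Equation~\ref{eq:N0}, and using it changes $M$ by at most a constant factor. Degree zero is the case $\beta_\eps=0$.

For constant $r$ the number of processing units is polynomial. \textbf{Can it be polynomial for growing $r$?}
For centre points, polynomial dependence on the dimension is obtained by sharing intermediate points between nodes~\cite{clarkson1996,harpeled2017,fonseca2026}. This changes the algorithm, and the leaves of a binary subtree need no longer be distinct. We leave the analysis of such a machine for future work.

\section{Conclusion and Related Work}

We have derived the runtime theorem for the Radon machine from one union bound and one inequality. The machine, the theorem, and the insight that a tree of logarithmic height spreads the cost of confidence over its leaves are due to Kamp et al.~\cite{kamp2017}. Their work continues the study of learning in polylogarithmic parallel time by Vitter and Lin~\cite{vitter1992} and by Long and Servedio~\cite{long2013}. The bound $(r\delta)^{2^h}$ has since been used in federated learning~\cite{kamp2023}. We are not aware of an earlier correction of it, or of a shorter proof of the runtime theorem.

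We claim no novelty for the mechanism behind Proposition~\ref{prop:union}. Clarkson et al.~\cite{clarkson1996} introduced trees of Radon points. They observed that a half-space containing a Radon point contains two of its inputs, and traced such pairs down the tree to obtain doubly exponential decay below a threshold of order $1/d^2$. The constant $\binom{d+2}{2}$ also governs the analyses of Har-Peled and Jones~\cite{harpeled2017} and of da Fonseca and Dutta~\cite{fonseca2026}. The corresponding observation for convex functions appears in~\cite{kamp2017}. What we add is the direct passage from this bound to the runtime theorem, together with Propositions~\ref{prop:sharp} and~\ref{prop:bias}.

\section{Proof of Proposition~\ref{prop:union} and Theorem~\ref{thm:main}}\label{sec:proof}

We call a node good or bad according to its label.

\begin{proof}[Proof of Proposition~\ref{prop:union}]
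Since $\Q$ is convex, a convex combination of good hypotheses is good. The label of an inner node is a convex combination of each of two disjoint groups of its children. A bad inner node therefore has a bad child in each group.

Suppose that the root is bad, and descend from it by choosing two bad children at every inner node reached. This gives a complete binary subtree of height $h$ with $2^h$ bad leaves. A subtree of this shape is specified by a pair of children at each of its $2^h-1$ inner nodes, so there are $\binom r2^{2^h-1}$ of them. By independence, the leaves of any fixed one are all bad with probability at most $\delta^{2^h}$. The union bound gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\Delta^{1/2^h}/r^2$. Equation~\ref{eq:N0} and the choice of $h$ give $\beta_\eps\ld(1/\Delta)\leq M^{1/k}\leq2^{h+1}$, so
\begin{equation}\label{eq:key}
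N_0(\eps,\delta)=\Bigl(\alpha_\eps+2\beta_\eps\ld r+\frac{\beta_\eps\ld(1/\Delta)}{2^h}\Bigr)^k\leq n\enspace .
\end{equation}
Each leaf is thus bad with probability at most $\delta$. By Proposition~\ref{prop:union}, the output is bad with probability at most $(r^2\delta)^{2^h}=\Delta$.

With one processing unit per leaf, we use $r^h\leq M^{(\ld r)/k}$ units. Labelling the leaves takes time $\bigo(n^\kappa)$, and each of the $h\leq\ld M$ further levels takes time $\bigo(r^3)$. If $r$ is at most polylogarithmic in $M$, then so are $n$ and the runtime, while $r^h$ and $nr^h$ are at most $M^{\bigo(\ld\ld M)}$.
\end{proof}

\appendix
\section{Limits of the Radon Machine}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We arrange that two bad children almost surely make their parent bad.

\begin{proof}
The good hypotheses form the hyperplane $H=\R^{d-1}\times\{0\}$. Label leaf $i$ with $(Z_i,B_i)$, where $Z_i$ is standard Gaussian in $\R^{d-1}$, the bit $B_i$ equals $1$ with probability $\delta$, and all these variables are independent. Then $p_0=\delta$.

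Consider any node, and number the leaves of its subtree $1,2,\dots$. Condition on their bits $B_i$ and on the differences $Z_i-Z_1$. The vector $Z_1$ is then still a non-degenerate Gaussian. Since the rule commutes with translations, the first $d-1$ coordinates of the node's label equal $Z_1$ plus a constant. Hence the label lies in any fixed proper affine subspace of $H$ with probability zero.

Siblings are independent, and $d-1$ or fewer points of $H$ span a proper affine subspace of $H$. Almost surely, therefore, no label lies in the affine hull of $d-1$ or fewer of its good siblings. That is, any $d$ or fewer good siblings are affinely independent.

Now let a node have at least two bad children, and so at most $r-2=d$ good ones. Bad labels have a positive last coordinate. If the node were good, then both convex combinations defining its label would give zero weight to every bad child. The good children would then have a Radon point, which contradicts their affine independence. Conversely, a bad node has two bad children, as shown in Section~\ref{sec:proof}. Thus $p_{j+1}$ is the probability of at least two successes in $r$ independent trials with success probability $p_j$.
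\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

We use Hoeffding's inequality~\cite{hoeffding1963}: the mean $\bar y$ of $n$ iid variables in $[0,1]$ with expectation $\mu$ satisfies $P(|\bar y-\mu|>t)\leq2e^{-2nt^2}$ for all $t>0$.

\begin{proof}
Take labels $y\in[0,1]$, constant hypotheses $f\in[0,1]$, the loss $(f-y)^2$, and the regulariser $f^2$. Then $r=3$ and $\Q(f)=(f-\mu)^2$, where $\mu=\E\,y$. On $n$ examples the learner returns $f=n\bar y/(n+1)$ in linear time, and $|f-\mu|\leq|\bar y-\mu|+1/(n+1)$. Let
\[
n\geq N_0(\eps,\delta):=\frac4\eps\Bigl(1+\ld\frac1\delta\Bigr)\enspace .
\]
Then $1/(n+1)\leq n^{-1/2}\leq\sqrt\eps/2$, and $|\bar y-\mu|$ exceeds $\sqrt\eps/2$ with probability at most $2e^{-n\eps/2}\leq\delta$. The learner is therefore consistent and efficient, with $N_0(\eps,1/2)=8/\eps$.

Now let $y=1$ almost surely. With blocks of size $n$, every leaf has the label $n/(n+1)$, and hence so does the root. Its regret is $(n+1)^{-2}$. An $(\eps,1/2)$-guarantee thus requires $n+1\geq\eps^{-1/2}=\sqrt{N_0(\eps,1/2)/8}$.
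\end{proof}

\end{document}
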